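# Relating graph auto-encoders to balanced cuts: why linear encoders predict links better

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph auto-encoders with node features often predict links better than relu auto-encoders and featureless models. We prove that the training objective itself produces such a gap. On every sparse, nearly regular graph, the optimal class-balanced cross-entropy in dimension $d$ exceeds an explicit constant by an amount comparable to the best balanced cut into $2d$ parts. If this cut is small, every near-optimal embedding collapses onto the $2d$ vertices of a cross-polytope of squared radius $\log(2d+1)$. We then determine the link prediction performance on sparse random geometric graphs. Featureless linear encoders, featureless relu encoders, and wide relu encoders with perfect features all have limiting test AUC exactly $1-1/(4d)$. The linear encoder with features has a strictly larger training loss, but it recovers an orthogonal projection of the latent positions. Its limiting AUC is at least $1-(2/3)^{d/2}$, and equals $1$ once $d$ reaches the latent dimension.

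## 1 Introduction

A graph auto-encoder (Kipf and Welling, 2016) maps each node to a vector and scores a pair of nodes by the inner product of their vectors. Salha et al. (2020) found that its graph convolutional encoder can often be replaced by a linear map. Klepper and von Luxburg (2022) asked why. They showed that the featureless linear encoder can produce every embedding that the relu encoder can. They also conjectured that the useful inductive bias comes from the features and not from the nonlinearity.

Their link prediction experiments on three citation networks show a consistent pattern. The two featureless encoders differ by at most $0.01$ in AUC. With features, the relu encoder reaches $0.88$, $0.84$ and $0.92$, while the linear encoder reaches $0.91$, $0.92$ and $0.96$. An inclusion of solution spaces cannot explain test performance, as they point out. For that one has to know which embeddings the loss selects. We answer this question for a large class of graphs, and we prove their conjecture in the sparse limit of their synthetic model.

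The closest earlier results on minimizers are those of Davison and Austern (2023) and Chuang and Chaintreau (2025). They concern a fixed graphon or block model, in a dimension large enough that the limit is a convex problem over positive semidefinite kernels. In our setting the dimension stays fixed while edges become increasingly local, and the rank constraint determines the answer. Seshadhri et al. (2020) show that low-dimensional inner product models cannot generate sparse graphs with many triangles. Chung et al. (2024) give link prediction guarantees for a purpose-built linear network, and Zhang et al. (2020) design an embedding objective from the sparsest cut. None of these works identifies the fixed-dimensional minimizers of the standard loss on the graphs considered here.

Collapse onto a few directions is known when labels are supplied (Papyan et al., 2020; Alcala et al., 2026; Le et al., 2026). Here it occurs without labels and without communities in the graph. This contrasts with the uniform distribution favored by the softmax contrastive loss (Wang and Isola, 2020). Our argument builds on the comparison with the frame potential by which Ehler and Okoudjou (2012) show that orthonormal bases minimize $p$-frame energies for $p<2$; see also Bilyk et al. (2021). It also uses the concavity behind the logistic bound of Jaakkola and Jordan (2000).

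**Contributions:** (1) We show that the auto-encoder loss on sparse, nearly regular graphs is equivalent to a balanced $2d$-way cut, up to constant factors and explicit additive errors. The excess loss controls the distance to a cross-polytope (Theorem 5). (2) On sparse random geometric graphs, we prove that every encoder at least as expressive as the featureless linear one has limiting AUC $1-1/(4d)$ (Theorem 7a). (3) We prove that the linear encoder with features avoids the collapse, and that its ranking error is exponentially small in $d$ (Theorem 7b).

## 2 Preliminaries

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected graph that is not complete, with $a_{ii}=1$. Write $d_i$ for the degrees, $D$ for the degree matrix, $\Delta$ for the mean degree, and $\tilde A=D^{-1/2}AD^{-1/2}$. The features form a matrix $X\in\mathbb R^{n\times g}$.

We write $\operatorname{av}$ for the average over all nodes $i$, or over all ordered pairs $(i,j)$. The averages over pairs with $a_{ij}=1$ and with $a_{ij}=0$ are $\operatorname{av}_+$ and $\operatorname{av}_-$. For vectors indexed by nodes, $\langle x,y\rangle=\operatorname{av}x_iy_i$, $\|x\|_r=(\operatorname{av}|x_i|^r)^{1/r}$ and $\|x\|=\|x\|_2$. Density and irregularity are measured by
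$$p=\Delta/n,\qquad \xi_i=d_i/\Delta-1,\qquad \eta=\|\xi\|.$$

**Encoders.** An embedding is a matrix $Z\in\mathbb R^{n\times d}$ with rows $z_i$. We use the solution spaces of Klepper and von Luxburg,
$$\mathcal Z_{\mathrm{lin},X}=\{\tilde AXW\},\qquad \mathcal Z_{\mathrm{relu},X}=\{\tilde A\operatorname{relu}(\tilde AXW^{(0)})W^{(1)}\}.$$
The weights are arbitrary and the hidden layer has width $h$. Taking $X=I$ gives the featureless spaces $\mathcal Z_{\mathrm{lin}}$ and $\mathcal Z_{\mathrm{relu}}$.

All four spaces lie in $\mathcal Z_{\mathrm{lin}}$. If $h\ge2d$, then $\mathcal Z_{\mathrm{relu}}=\mathcal Z_{\mathrm{lin}}$, because $t=\operatorname{relu}(t)-\operatorname{relu}(-t)$ and $\operatorname{Im}\tilde A^2=\operatorname{Im}\tilde A$.

**Loss.** Let $\sigma$ be the sigmoid and $\operatorname{sp}(t)=\log(1+e^t)$. For fixed $\lambda>0$, the training loss is
$$l_A(Z)=\operatorname{av}_+\operatorname{sp}(-z_i\cdot z_j)+\lambda\operatorname{av}_-\operatorname{sp}(z_i\cdot z_j).$$
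The case $\lambda=1$ is the usual class-balanced cross-entropy. Let $L(Z)$ be the same expression with $\operatorname{av}_-$ replaced by $\operatorname{av}$. If all rows have norm at most $R$, then
$$|l_A(Z)-L(Z)|\le C_R\,p.\tag{1}$$

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and $\lambda$, and on the fixed parameters $g,q$ of the model in Section 4. Subscripts indicate further dependence.

## 3 Expressive encoders collapse onto a cross-polytope

In this section the graph is deterministic. Put $\psi(t)=\log\cosh(t/2)$, so that $\operatorname{sp}(t)=\log2+t/2+\psi(t)$. Define
$$s=\log(1+2d/\lambda),\qquad L^*=\lambda\log2+\operatorname{sp}(-s)+\frac\lambda d\,\psi(s).$$
Note that $\tanh(s/2)=d/(d+\lambda)$.

**Definition 1 (Collapse).** An embedding $V$ is *collapsed* if its rows lie in $\{\pm\sqrt s\,e_1,\dots,\pm\sqrt s\,e_d\}$ for some orthonormal basis $(e_k)$. It divides the nodes into $2d$ possibly empty parts, of relative sizes $m_1,\dots,m_{2d}$. Set
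$$\operatorname{cut}(V)=\operatorname{av}_+\mathbf 1\{v_i\ne v_j\},\qquad \operatorname{imb}(V)=\sum_k\Big(m_k-\frac1{2d}\Big)^2 .$$
With minima taken over collapsed $V$, define
$$\operatorname{Cut}_{2d}(A)=\min_V\,[\operatorname{cut}(V)+\operatorname{imb}(V)],$$
$$\Phi(Z)=\min_V\,\big[\operatorname{av}\min(1,|z_i-v_i|^2)+\operatorname{cut}(V)+\operatorname{imb}(V)\big].$$

Thus $\operatorname{Cut}_{2d}(A)\le\Phi(Z)\le3$. We make one assumption on the graph.

**Assumption 1.** All degrees lie in $[\Delta/2,\,2\Delta]$.

- The assumption holds for regular graphs and grids, and with high probability for the graphs of Section 4.
- Nothing is assumed about the embedding. In particular, its rows need not be normalized or bounded.

The reason for the collapse is that $\psi$ grows more slowly than a quadratic. For a given second moment, the non-edges therefore prefer a few large inner products and many zero ones. The edges only ask that neighbors agree. The following inequalities make this precise for vectors of unequal lengths. Put $\alpha=\sqrt\psi$ and $\kappa=2\lambda\alpha(s)/d$.

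**Lemma 2 (Scalar inequalities).** Let $x,r,r'\ge0$ and $|t|\le1$.

1. We have $\psi(tx)\ge t^2\psi(x)$. For $x\in[s/4,4s]$, the difference is at least $c\,t^2(1-t^2)$.
2. We have $\sqrt{\alpha(r^2)\alpha(r'^2)}\le\alpha(rr')\le\frac12(\alpha(r^2)+\alpha(r'^2))$. Near $r=r'=\sqrt s$, the gap in the second inequality is at least $c(r-r')^2$.
3. The function $\operatorname{sp}(-x)+\kappa\alpha(x)$ has its unique minimum at $x=s$, with positive second derivative. In particular, $\kappa\alpha'(s)=\sigma(-s)$.

All lemmas are proved in Appendix A. Write $z_i=r_iu_i$ with $r_i\ge0$ and $|u_i|=1$, and put $\alpha_i=\alpha(r_i^2)$. Define
$$\Psi(r,r')=\operatorname{sp}(-rr')-\operatorname{sp}(-s)+\kappa\Big(\frac{\alpha(r^2)+\alpha(r'^2)}2-\alpha(s)\Big)$$
and
$$\begin{aligned}
S(Z)={}&\operatorname{av}_+\big[\operatorname{sp}(-z_i\cdot z_j)-\operatorname{sp}(-r_ir_j)\big]+\operatorname{av}_+\Psi(r_i,r_j)\\
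&+\lambda\operatorname{av}\big[\psi(z_i\cdot z_j)-\alpha_i\alpha_j(u_i\cdot u_j)^2\big]\\
&+\lambda\Big\|\operatorname{av}\alpha_iu_iu_i^{\mathsf T}-\frac{\alpha(s)}dI\Big\|_F^2+\frac\lambda2|\operatorname{av}z_i|^2 .
\end{aligned}$$
By Lemma 2, all five terms are nonnegative.

**Proposition 3 (Decomposition of the loss).** Under Assumption 1, every embedding satisfies
$$L(Z)=L^*+S(Z)-\kappa\operatorname{av}\xi_i(\alpha_i-\alpha(s)),\qquad S(Z)\ge c\,\Phi(Z).\tag{2}$$
If all rows have norm at most $R$, then also
$$S(Z)\le C_R\Phi(Z),\qquad |\operatorname{av}\xi_i(\alpha_i-\alpha(s))|\le C_R\,\eta\sqrt{\Phi(Z)}.$$

*Proof.* For the identity, expand the Frobenius norm and use
$$\operatorname{av}\alpha_i\alpha_j(u_i\cdot u_j)^2=\|\operatorname{av}\alpha_iu_iu_i^{\mathsf T}\|_F^2,\qquad \operatorname{av}z_i\cdot z_j=|\operatorname{av}z_i|^2,\qquad \operatorname{av}_+\alpha_i=\operatorname{av}(1+\xi_i)\alpha_i .$$
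For the lower bound we may assume that $S=S(Z)$ is below a small constant, since $\Phi\le3$.

*Lengths.* By Lemma 2, $\Psi$ vanishes only at $(\sqrt s,\sqrt s)$, and its Hessian there is positive definite. It grows at least linearly, since $\alpha(r^2)\ge r/\sqrt2-C$. Hence
$$\Psi(r,r')\ge c\min(|r-\sqrt s|^2,|r-\sqrt s|).$$
The average of this minimum over the nodes is therefore at most $CS$. It follows that $\operatorname{av}|r_i-\sqrt s|\le C\sqrt S$, and that at most a fraction $CS$ of the nodes have $r_i\notin[\sqrt s/2,2\sqrt s]$.

We also have $|\alpha_i-\alpha(s)|\le C|r_i-\sqrt s|$. With $\omega(t)=t^2(1-t^2)$, the other four terms of $S$ now give
$$\operatorname{av}_+|u_i-u_j|^2+\operatorname{av}\omega(u_i\cdot u_j)+\|\operatorname{av}u_iu_i^{\mathsf T}-I/d\|_F^2+|\operatorname{av}u_i|^2\le CS.\tag{3}$$

*Directions.* Draw $f_1,\dots,f_d$ independently from the $u_i$. Their squared determinant is at most $1$ and has mean $d!\det(\operatorname{av}u_iu_i^{\mathsf T})\ge c$. By (3) and Markov's inequality, some outcome satisfies
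$$\det(f_1,\dots,f_d)^2\ge c,\qquad \sum_{k\ne l}\omega(f_k\cdot f_l)+\sum_k\operatorname{av}\omega(u_i\cdot f_k)\le CS .$$
The first bound gives $1-(f_k\cdot f_l)^2\ge c$ for $k\ne l$, so the second gives $(f_k\cdot f_l)^2\le CS$. Gram–Schmidt yields an orthonormal basis with $|e_k-f_k|^2\le CS$.

The function $\sqrt{\omega(\cos\phi)}=|\sin2\phi|/2$ is Lipschitz in the angle $\phi$. Hence $\operatorname{av}\sum_k\omega(u_i\cdot e_k)\le CS$. For any unit vector $u$,
$$\sum_k\omega(u\cdot e_k)=1-\sum_k(u\cdot e_k)^4\ge1-\max_k(u\cdot e_k)^2\ge\tfrac12\min_{k,\pm}|u\pm e_k|^2 .$$

*Rounding.* Let $v_i/\sqrt s$ be the vector $\pm e_k$ nearest to $u_i$. Then $\operatorname{av}|u_i-v_i/\sqrt s|^2\le CS$. Together with the bound on the lengths, this controls the first term of $\Phi$. The first term of (3) gives $\operatorname{cut}(V)\le CS$. The last two terms show that the sizes of two opposite parts have sum $1/d+O(\sqrt S)$ and difference $O(\sqrt S)$. So $\operatorname{imb}(V)\le CS$.

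*Bounded rows.* Let $V$ attain $\Phi(Z)$, so that $\operatorname{av}|z_i-v_i|^2\le C_R\Phi(Z)$. The first term of $S$ is at most $\operatorname{av}_+|z_i-z_j|^2\le C_R\Phi(Z)$. The next two integrands are nonnegative and bounded. They vanish at $(v_i,v_j)$ and are smooth near it, so they are at most $C_R(|z_i-v_i|^2+|z_j-v_j|^2)$. The last two terms are squared norms of quantities that are Lipschitz in $Z$ and have size $O(\sqrt{\operatorname{imb}(V)})$ at $V$. The final claim follows from Cauchy–Schwarz. ∎

To pass from $L$ to $l_A$, we must rule out a gain from very long rows.

**Lemma 4 (Long rows do not help).** There are constants $R\ge\sqrt s+1$ and $\varepsilon_0>0$ with the following property. Suppose that Assumption 1 holds and that $p$, $\eta$ and $l_A(Z)-L^*$ are at most $\varepsilon_0$. Obtain $Z^R$ by setting all rows of norm greater than $R$ to zero, and let $\beta$ be the fraction of such rows. Then
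$$L(Z^R)+\beta\le l_A(Z)+Cp.$$

**Theorem 5 (The auto-encoder solves a balanced cut problem).** Under Assumption 1, every embedding satisfies
$$l_A(Z)\ge L^*+c\,\Phi(Z)-C(p+\eta^2).$$
Moreover, every solution space $\mathcal Z\supseteq\mathcal Z_{\mathrm{lin}}$ satisfies
$$c\operatorname{Cut}_{2d}(A)-C(p+\eta^2)\ \le\ \inf_{\mathcal Z}l_A-L^*\ \le\ C\big(\operatorname{Cut}_{2d}(A)+p+\eta^2\big).$$

*Proof.* If one of $p$, $\eta$ and $l_A(Z)-L^*$ exceeds $\varepsilon_0$, the first claim holds after adjusting the constants, since $l_A\ge0$ and $\Phi\le3$. Otherwise, Proposition 3 gives
$$L(Z^R)-L^*\ge c\Phi(Z^R)-C\eta\sqrt{\Phi(Z^R)}\ge\tfrac c2\Phi(Z^R)-C\eta^2 .$$
Now apply Lemma 4 and $\Phi(Z)\le\Phi(Z^R)+\beta$. This also gives the lower bound on the infimum.

For the upper bound, let $V$ attain $\operatorname{Cut}_{2d}(A)$. The rows of $\tilde AV\in\mathcal Z_{\mathrm{lin}}$ have norm at most $2\sqrt s$, and
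$$|(\tilde AV)_i-v_i|\le\frac C\Delta\sum_ja_{ij}\big(|v_j-v_i|+|\xi_i|+|\xi_j|\big).\tag{4}$$
Jensen's inequality gives $\Phi(\tilde AV)\le C(\operatorname{Cut}_{2d}(A)+\eta^2)$. Proposition 3 and (1) finish the proof. ∎

**Corollary 6 (Collapse of near-minimizers).** Consider a sequence of graphs that satisfy Assumption 1, with $p,\eta\to0$, and solution spaces $\mathcal Z\supseteq\mathcal Z_{\mathrm{lin}}$. The optimal loss tends to $L^*$ if and only if $\operatorname{Cut}_{2d}(A)\to0$. In that case, all embeddings whose loss is within $o(1)$ of the optimum satisfy $\Phi(Z)\to0$.

**What the decoder predicts.** Corollary 6 applies to cycles, grids and tori. On these graphs the optimal embedding keeps, to leading order, only a partition into $2d$ equal parts. For $\lambda=1$, almost all decoded probabilities approach one of the three values $\frac{2d+1}{2d+2}$, $\frac12$ and $\frac1{2d+2}$.

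**Irregular graphs.** The proof of Proposition 3 works when $\operatorname{av}$ refers to any distribution on the nodes, provided the endpoint of a random edge has density $1+\xi\in[1/2,2]$ with respect to it. If negative pairs are sampled independently in proportion to degree, then $\xi=0$. For this version of $L$, with node averages weighted by degree, every graph satisfies
$$L(Z)\ge L^*+c\,\Phi(Z),\qquad c\operatorname{Cut}_{2d}(A)\le\inf_ZL-L^*\le C\operatorname{Cut}_{2d}(A).$$

## 4 The inductive bias of a linear map on the features

We now turn to test performance, in the synthetic model of Klepper and von Luxburg with aligned features.

**Model.** Fix $g\ge2$, $d\ge1$ and $q\in(0,1)$. The rows $x_1,\dots,x_n$ of $X$ are independent and uniform on the unit sphere of $\mathbb R^g$. The true graph joins points at geodesic distance at most $\varepsilon=\varepsilon_n$. Each edge is kept independently with probability $q$ and is otherwise held out. The kept edges and all self-loops form the training matrix $A$. Let $p_0$ be the measure of a cap of radius $\varepsilon$, and let $N=qnp_0$ be the typical training degree.

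**Assumption 2.** As $n\to\infty$, we have $\log n\ll N\ll n^{1/g}$.

- By the lower bound and Chernoff's inequality, all training degrees and all held-out degrees are $1+o_P(1)$ times their means. Thus $\|\xi\|_\infty=o_P(1)$, and binomial moments give $\|\xi\|_4=O_P(N^{-1/2})$. With high probability, every cap of radius $\varepsilon/4$ contains between $cN$ and $CN$ points.
- The upper bound gives $\varepsilon=o(1/N)$ and $p=o_P(1/N)$.

**Evaluation.** The test AUC is the probability that a uniform held-out edge has a higher score $z_i\cdot z_j$ than an independent uniform non-edge of the true graph. Ties count one half. We call $Z\in\mathcal Z$ *trained* if
$$l_A(Z)\le\inf_{\mathcal Z}l_A+o_P(1/N).$$
This includes all exact minimizers.

**Theorem 7 (Link prediction).** Under Assumption 2, the following limits hold in probability for trained embeddings.

**(a)** Let $\mathcal Z$ be any solution space containing $\mathcal Z_{\mathrm{lin}}$. This covers free embeddings, $\mathcal Z_{\mathrm{lin}}$ itself, $\mathcal Z_{\mathrm{relu}}$ with $h\ge2d$, and $\mathcal Z_{\mathrm{relu},X}$ with $h\ge n$. Then $l_A(Z)\to L^*$, $\Phi(Z)\to0$, and
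$$\operatorname{AUC}(Z)\to1-\frac1{4d}.$$
The AUC computed on the training edges has the same limit.

**(b)** Let $\mathcal Z=\mathcal Z_{\mathrm{lin},X}$. Then $l_A(Z)$ tends to a constant strictly larger than $L^*$. There are a constant $\gamma>0$ and orthogonal projections $\Pi_n$ of rank $\min(d,g)$ such that
$$\max_{i,j}|z_i\cdot z_j-\gamma\,x_i^{\mathsf T}\Pi_nx_j|\to0 .$$
The AUC converges. Its limit is $1$ if $d\ge g$, and is at least $1-(2/3)^{d/2}$ for every $g$.

In particular, the linear encoder with features is strictly better whenever $d\ge\min(g,23)$.

Collapse alone does not prove part (a). In a collapsed embedding, a fraction $1/(2d)$ of the non-edges tie with the edges. An arbitrarily small perturbation could break almost all these ties correctly. We therefore compute the first correction to the collapse, and find that it is driven by fluctuations of the degrees.

We first show that the architectures can express this correction. The minimal loss theorem of Klepper and von Luxburg does not apply for this purpose. It requires invariance under $Z\mapsto OZ$ for orthogonal $O$, whereas $l_A$ is invariant under $Z\mapsto ZO$.

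**Lemma 8 (Solution spaces).** If $h\ge n$, then almost surely $\mathcal Z_{\mathrm{relu},X}=\mathcal Z_{\mathrm{lin}}$. Moreover, let $\mathcal K$ be the set of nodes at which some vector of $\ker\tilde A$ is nonzero. Then $|\mathcal K|=o_P(n)$.

To define the correction, put
$$K=A/\Delta,\quad \theta=s\sigma(-s),\quad \zeta=s^2\sigma'(s),\quad b_0=\zeta(1+\lambda/d),\quad b_1=\zeta-\theta .$$
We have $\zeta=\theta s\sigma(s)\ge\theta s/2$ and $1+\lambda/d=\coth(s/2)\ge2/s$. Thus $b_0\ge\max(\theta,\zeta)>|b_1|$. The matrix $K$ has norm at most $1+\|\xi\|_\infty$ on every $\ell^r$. So with high probability
$$y=\theta\,(b_0I+b_1K)^{-1}\xi\tag{5}$$
is well defined and satisfies $\|y\|_r\le C\|\xi\|_r$ for $1\le r\le\infty$.

**Lemma 9 (The correction is symmetric noise).** There are deterministic numbers $\tau_n\in[c,C]$ such that, for each real $t$, the following quantities tend to zero in probability. The convergence is uniform over collapsed $V$ with $\operatorname{cut}(V)\le N^{-1/2}$ and over their parts $P$.

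1. The fraction of held-out edges with $v_i\ne v_j$.
2. The quantities $\langle\mathbf 1_P,\ e^{\mathrm it\sqrt Ny}-e^{-t^2\tau_n^2/2}\rangle$ and $\sqrt N\langle\mathbf 1_P,y\rangle$.
3. The averages of $\sin(t\sqrt N(y_i+y_j))$ over the held-out edges and over the training edges.

**Lemma 10 (Second-order expansion).** Fix $R'$. Consider embeddings $Z'$ with rows of norm at most $R'$ and with $\Phi(Z')\le N^{-1/2}$. Uniformly over these, the embedding with rows $z_i=e^{y_i}z_i'$ satisfies
$$L(Z)=L^*-\theta\langle y,\xi\rangle+S(Z')+o_P(1)\big(1/N+\Phi(Z')\big).$$

*Proof of Theorem 7(a).*

*A competitor.* Divide the sphere into $4d$ equal sectors according to the angle of the first two coordinates. Give each pair of opposite sectors its own vertex of a cross-polytope. This defines a collapsed $V^\circ$. A fraction $O_P(\varepsilon)$ of the nodes lie within $\varepsilon$ of a sector boundary. Hence
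$$\operatorname{cut}(V^\circ)+\operatorname{imb}(V^\circ)=O_P(\varepsilon+1/n)=o_P(1/N).$$

Set $z_i^\circ=e^{y_i}v_i^\circ$ for $i\notin\mathcal K$, and $z_i^\circ=(\tilde AV^\circ)_i$ for $i\in\mathcal K$. The columns of $Z^\circ-\tilde AV^\circ$ vanish on $\mathcal K$, so they are orthogonal to $\ker\tilde A$. Thus $Z^\circ\in\mathcal Z_{\mathrm{lin}}$. By (4) and Cauchy–Schwarz,
$$\operatorname{av}|e^{-y_i}z_i^\circ-v_i^\circ|^2\le C\sqrt{|\mathcal K|/n}\;\|\xi\|_4^2+O_P(\varepsilon)=o_P(1/N).$$
Apply Lemma 10, Proposition 3 and (1) to $Z^\circ$. It follows that every trained $Z$ satisfies
$$l_A(Z)\le L^*-\theta\langle y,\xi\rangle+o_P(1/N).\tag{6}$$

*The trained embedding.* Since $\langle y,\xi\rangle=O_P(1/N)$, Theorem 5 gives $l_A(Z)\to L^*$ and $\Phi(Z)=O_P(1/N)$. Take $Z^R$ and $\beta$ from Lemma 4, and put $z_i'=e^{-y_i}z_i^R$. Because $R\ge\sqrt s+1$, we have $\Phi(Z^R)\le\Phi(Z)$. Hence $\Phi(Z')=O_P(1/N)$.

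Lemma 4, Lemma 10 and (6) now give $S(Z')+\beta=o_P(1/N)$. By Proposition 3, $\Phi(Z')=o_P(1/N)$. Let $V$ attain $\Phi(Z')$. The endpoints of a random held-out edge, training edge or non-edge are nearly uniformly distributed. For each of these random pairs we therefore have
$$z_i\cdot z_j=(v_i\cdot v_j)(1+y_i+y_j)+o_P(N^{-1/2}).\tag{7}$$

*The ranking.* Draw a held-out edge $(i,j)$ and an independent non-edge $(k,l)$. By Lemma 9(1), $v_i=v_j$ with probability $1-o_P(1)$. The pair $(k,l)$ is within $o_P(1)$ in total variation of two independent uniform nodes. So with probability $1-1/(2d)+o_P(1)$ we have $v_k\ne v_l$. In this case $v_k\cdot v_l\le0$, and the edge wins.

In the remaining case, (7) reduces the comparison to that of
$$U=\sqrt N(y_i+y_j)\qquad\text{and}\qquad U'=\sqrt N(y_k+y_l),$$
up to an error $o_P(1)$. Given the graph and $Z$, these variables are independent and have second moments $O_P(1)$. By Lemma 9(2), the law of $U'$ given $v_k=v_l$ is asymptotically $\mathcal N(0,2\tau_n^2)$. By Lemma 9(3), $U$ and $-U$ have asymptotically the same law.

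A symmetric variable exceeds an independent, centered, nondegenerate Gaussian with probability $1/2$, and their difference has a bounded density. Therefore
$$\operatorname{AUC}(Z)\to1-\frac1{2d}+\frac1{2d}\cdot\frac12=1-\frac1{4d}.$$
The argument for training edges is the same. ∎

*Proof of Theorem 7(b).* Put $k=\min(d,g)$. The loss depends on $W$ through $M=WW^{\mathsf T}$, which ranges over the positive semidefinite matrices of rank at most $k$. It extends to a convex function on all symmetric matrices.

The rows of $\tilde AX$ are $x_i+o_P(1)$, uniformly in $i$. So the loss converges in probability, uniformly on bounded sets, to
$$F(M)=\mathbb E\operatorname{sp}(-x^{\mathsf T}Mx)+\lambda\,\mathbb E\operatorname{sp}(x'^{\mathsf T}Mx''),$$
where $x,x',x''$ are independent and uniform on the sphere. The function $F$ is strictly convex, coercive, and invariant under orthogonal conjugation. By convexity, trained matrices stay bounded. They therefore approach the set of minimizers of $F$ under the constraints.

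Let $M$ be such a minimizer, and let $\Pi$ project onto a $k$-dimensional space containing its range. Averaging $M$ over the orthogonal group of this space gives a feasible multiple of $\Pi$. Strict convexity forces $M=\gamma\Pi$, with $\gamma$ unique. We have $\gamma>0$, since $F(\gamma\Pi)$ has derivative $-k/(2g)$ at $\gamma=0$.

This proves the statement about the scores. Their limiting distribution has no atoms, so $\Phi(Z)$ stays bounded away from zero. By Theorem 5, the limiting loss exceeds $L^*$.

The endpoints of a held-out edge are within distance $\varepsilon\to0$. Hence
$$1-\operatorname{AUC}(Z)\to\mathbb P\big(x'^{\mathsf T}\Pi x''\ge|\Pi x|^2\big).$$
This probability is zero if $k=g$. Otherwise $k=d$, and we write the three points as directions of standard Gaussian vectors $G,G',G''$. The length $|G|$ is independent of the direction and satisfies $\mathbb E|G|^2=g$. Jensen's inequality gives
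$$\mathbb Ee^{-g|\Pi x|^2/2}\le\mathbb Ee^{-|\Pi G|^2/2}=2^{-d/2}.$$
Next, $\mathbb E|G|^{2m}\ge g^m$, and the odd moments of $x'^{\mathsf T}\Pi x''$ vanish. Comparing power series gives
$$\mathbb Ee^{g\,x'^{\mathsf T}\Pi x''/2}\le\mathbb Ee^{G'^{\mathsf T}\Pi G''/2}=(4/3)^{d/2}.$$
By Markov's inequality, the probability is at most the product $(2/3)^{d/2}$. ∎

We use the width $h\ge n$ only to determine how ties are broken. The collapse itself needs much less.

**Proposition 11 (Any growing width collapses).** Let Assumption 2 hold, and let $h\to\infty$ arbitrarily slowly. Then every embedding whose loss is within $o_P(1)$ of the optimum over $\mathcal Z_{\mathrm{relu},X}$ satisfies $\Phi(Z)\to0$ in probability.

**Features and nonlinearity.** For the widths covered by Theorem 7, the conjecture of Klepper and von Luxburg holds in this model. Without features, the relu changes nothing. Adding features to the linear encoder changes the ranking error from $1/(4d)$ to at most $(2/3)^{d/2}$. The theorem also gives more than they conjectured: a wide relu layer removes the entire benefit of the features, even though they determine the true graph.

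**The gap is not overfitting.** The expressive encoders rank training edges no better than held-out edges. They do worse because they are able to minimize a loss whose minimizers discard the geometry.

## 5 Conclusion

On sparse, nearly regular graphs, the standard auto-encoder loss is a balanced cut objective. When the cut is small, its minimizers are close to cross-polytopes. A linear map on continuous features cannot produce such an embedding, and on geometric graphs it recovers a projection of the latent positions instead. This gives an exponential separation in ranking error, in favor of the model with the larger training loss.

The results concern near-optimal embeddings as $n\to\infty$ with $d$ and $g$ fixed. They do not describe early-stopped training or predict numerical values on finite benchmarks. Two cases remain open: the exact AUC of narrow relu encoders with features, and strongly irregular degrees under uniform negative sampling.

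## A Proofs

### Proof of Lemma 2 (Scalar inequalities)

*Part 1.* The product formula for $\cosh$ gives
$$\psi(\sqrt v)=\sum_{k\ge0}\log\Big(1+\frac v{(2k+1)^2\pi^2}\Big).$$
This function of $v$ vanishes at $0$ and has strictly negative second derivative on $[0,\infty)$. Compare its value at $t^2x^2$ with the chord over $[0,x^2]$.

*Part 2.* The case $rr'=0$ is clear. It then suffices to show that $\log\psi(e^u)$ is concave in $u$, and that $\alpha(e^u)$ has positive second derivative. With $v=e^u/2$,
$$\frac d{du}\log\psi(e^u)=\frac{v\tanh v}{\log\cosh v},\qquad\Big(2\frac d{du}\alpha(e^u)\Big)^2=\frac{(v\tanh v)^2}{\log\cosh v}.$$
We use the monotone form of l'Hôpital's rule. If $f_1(0)=f_2(0)=0$, $f_2'>0$, and $f_1'/f_2'$ is strictly increasing (decreasing), then $(f_1/f_2)'$ is positive (negative).

For the first quotient, the ratio of derivatives is $1+2v/\sinh2v$, which is strictly decreasing. For the second, it is $2(v\tanh v+v^2\operatorname{sech}^2v)$. Half the derivative of this expression is
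$$(1-2v^2\operatorname{sech}^2v)\tanh v+3v\operatorname{sech}^2v .$$
This is positive, because $\cosh v\ge1+v^2/2\ge\sqrt2\,v$.

*Part 3.* Let $T=\tanh(x/2)$. For $x>0$, the derivative of the function is
$$\alpha'(x)\Big[\kappa-\frac{2\alpha(x)(1-T)}T\Big].$$
The bracket vanishes at $x=s$. Since $\psi(x)=-\frac12\log(1-T^2)$,
$$\Big(\frac{\alpha(x)(1-T)}T\Big)^2=\frac{1-T}{1+T}\cdot\frac12\Big(1-\sum_{k\ge1}\frac{T^{2k}}{k(k+1)}\Big).$$
Both factors are positive and have negative derivative on $(0,1)$. So the bracket has positive derivative, which proves the claim. ∎

### Proof of Lemma 4 (Long rows do not help)

Let $B$ be the set of long rows. Let $\Gamma$ be $n^{-2}$ times the sum of $\operatorname{sp}(z_i\cdot z_j)$ over ordered non-edges that meet $B$.

In $L(Z^R)$, every pair that meets $B$ has score zero. Such pairs have weight at most $4\beta$ under $\operatorname{av}_+$ and at most $2\beta$ under $\operatorname{av}$. Edges have weight $p$ under $\operatorname{av}$. Therefore
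$$L(Z^R)\le l_A(Z)-\lambda\Gamma+C_0\beta+\lambda p\operatorname{sp}(R^2),\tag{8}$$
with $C_0$ independent of $R$.

Partition the unit sphere of $\mathbb R^d$ into a bounded number of sets, each with all inner products at least $1/2$. At least $(c\beta^2-p)n^2$ ordered non-edges then have score at least $R^2/2$. Since $l_A(Z)\le L^*+1$, we get $\beta\le C(1/R+\sqrt p)$. By (8) and (2),
$$\Phi(Z^R)\le C/R+C_R\sqrt{\varepsilon_0},$$
where the first constant is independent of $R$.

Choose $R$ large and then $\varepsilon_0$ small. Each vertex of some cross-polytope of radius $\sqrt s$ then has at least $n/(4d)$ rows of $Z^R$ within distance $\sqrt{s/d}/2$. These rows are nonzero, so they are also rows of $Z$.

Every vector $z$ has inner product at least $|z|\sqrt{s/d}$ with one of the vertices. It thus has inner product at least $|z|\sqrt{s/d}/2$ with the rows near that vertex. Hence
$$\Gamma\ge\Big(\frac\beta{4d}-p\Big)\frac{R\sqrt{s/d}}2 .$$
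If $R$ was chosen large enough, then $\lambda\Gamma\ge(C_0+1)\beta-C_Rp$. Substitute this in (8). ∎

### Proof of Lemma 8 (Solution spaces)

*The relu encoder.* Call two nodes twins if their rows of $A$ agree. Fix a graph and two nodes $i,j$ that are not twins. Their rows of $\tilde A$ have different supports and are linearly independent. So $(\tilde AX)_i\wedge(\tilde AX)_j$ is a nonzero analytic function on the product of spheres, and it vanishes only on a null set. There are finitely many graphs. Almost surely, therefore, the rows of $\tilde AX$ from distinct twin classes are pairwise linearly independent.

The functions $w\mapsto\operatorname{relu}((\tilde AX)_i\cdot w)$, one for each class, have their kinks on distinct hyperplanes. They are thus linearly independent. So at most $n$ hidden units span all vectors that are constant on twin classes. These vectors include $\operatorname{Im}\tilde A$. The claim follows from $\operatorname{Im}\tilde A^2=\operatorname{Im}\tilde A$.

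*The kernel.* We use Theorem 6.5 of Costello et al. (2006), in the following form. Let a symmetric $k\times k$ matrix have independent entries on and above the diagonal, not necessarily identically distributed. Suppose no off-diagonal entry takes any value with probability above $\rho<1$. Then the matrix is singular with probability at most $C_\rho k^{-1/9}$.

The kernels of $A$ and $\tilde A$ have the same support. Divide the sphere into the Voronoi cells of a maximal $\varepsilon/2$-separated set. Each cell is a clique of the true graph and has neighbors in at most $C$ cells. Condition on positions for which every cell has between $cN$ and $CN$ points.

Consider a principal submatrix of $A$ that contains a cell $J$. Write it as
$$B=\begin{pmatrix}B_1&B_2\\B_2^{\mathsf T}&B_3\end{pmatrix},$$
with $B_1$ indexed by $J$. Put $E=(B_2\ker B_3)^\perp$ and $k=\dim E$. Suppose that $(v,w)\in\ker B$. The second block equation gives $v\in E$ and $w\in-B_3^+B_2^{\mathsf T}v+\ker B_3$, where $B_3^+$ is the pseudoinverse. The first then gives
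$$(B_1-B_2B_3^+B_2^{\mathsf T})v\in E^\perp .$$
So $v=0$ unless the form $B_1-B_2B_3^+B_2^{\mathsf T}$ is degenerate on $E$.

Condition on $B_2$ and $B_3$, and choose $k$ coordinates that parametrize $E$. Condition also on the entries of $B_1$ outside the corresponding principal block. In these coordinates, the form is that random block plus a fixed symmetric matrix. We obtain the following statement.

> The restriction of $\ker B$ to $J$ has dimension at most $k$. For $k\ge1$, it is nonzero with conditional probability at most $Ck^{-1/9}$.

In particular, whatever the value of $k$, this restriction has dimension at most $\sqrt N$ with probability $1-O(N^{-1/18})$.

Now take $B=A$. Apply the last conclusion to the matrix $B_3$ and each of the at most $C$ cells adjacent to $J$. With probability $1-o(1)$ we get $\dim(B_2\ker B_3)\le C\sqrt N$, and so $k\ge cN$. The displayed statement then shows that $J$ meets $\mathcal K$ with probability $o(1)$, uniformly in $J$. Markov's inequality finishes the proof. ∎

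### Proof of Lemma 9 (The correction is symmetric noise)

Give every pair of nodes an independent coin that decides whether its edge, if present, is kept.

*Step 1: Linearization.* Consider the walk on the sphere that jumps to a uniform point within distance $\varepsilon$. Let $k_m$ be its $m$-step density with respect to the uniform measure. This density is symmetric, is at most $1/p_0$, and vanishes beyond distance $m\varepsilon$. Put
$$F^{(1)}_{ij}=\frac{a_{ij}}{qp_0},\qquad F^{(m)}_{ij}=k_m(x_i,x_j)\ \ (m\ge2),\qquad \xi_i^{(m)}=\frac1n\sum_j(F_{ij}^{(m)}-1).$$
Then $\mathbb E\|\xi^{(m)}\|^2\le C/N$, uniformly in $m$. Moreover,
$$\Big(\frac AN\xi^{(m)}-\xi^{(m+1)}\Big)_i=\frac1{n^2}\sum_{j,l}\Big[F_{ij}^{(1)}(F_{jl}^{(m)}-1)-(F_{il}^{(m+1)}-1)\Big].$$

For distinct $i,j,l$, the summand has second moment $O(p_0^{-2})$. It has mean zero when we integrate over the position and coins of $j$, and likewise for $l$. Summands with different sets $\{j,l\}$ are therefore orthogonal. Terms with a repeated index contribute at most $C(1+d_i/N)/N$. So the whole expression has second moment $O(N^{-2})$.

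The edge indicators are pairwise independent, so $\Delta=N+O_P(1)$. Induction now gives $\|K^{m-1}\xi-\xi^{(m)}\|=O_P(1/N)$ for each fixed $m$. The Neumann series of (5) has geometric tails. Hence $\|y-\hat y\|=o_P(N^{-1/2})$, where
$$\hat y=\sum_{m\ge1}\gamma_m\xi^{(m)},\qquad\gamma_m=\frac\theta{b_0}\Big(-\frac{b_1}{b_0}\Big)^{m-1}.$$
It suffices to prove the lemma for $\hat y$.

*Step 2: Gaussian limits.* Fix a set $J$ of at most four nodes. Condition on their positions and on the coins between them. Up to an error $O(N^{-1/2})$, the vector $(\sqrt N\hat y_i)_{i\in J}$ is a sum of $n-|J|$ independent centered vectors. Each has size $O(N^{-1/2})$, and the total covariance is bounded. By Taylor expansion, its characteristic function differs by $o(1)$ from that of the centered Gaussian with the same covariance. This holds uniformly in the conditioning.

By rotation invariance, the variances equal $\tau_n^2+o(1)$ for a deterministic $\tau_n\le C$. The coins alone contribute $\gamma_1^2(1-q)+o(1)$, so $\tau_n\ge c$. For $i\ne j$, the covariance is
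$$qp_0\sum_{m,m'}\gamma_m\gamma_{m'}k_{m+m'}(x_i,x_j)+o(1).$$
If $x_i$ and $x_j$ are more than $M\varepsilon$ apart, only terms with $m+m'>M$ remain. The covariance then tends to zero as $n\to\infty$ followed by $M\to\infty$.

For claim 3, expand the second moment of the sum of the sines. Pairs of edges within distance $M\varepsilon$ of each other contribute $o(n^2N^2)$. For the other pairs, the conditional mean of the product tends to zero in the same double limit, because the sine of a centered Gaussian has mean zero. The number of edges of either kind is of order $nN$. This proves claim 3.

*Step 3: Parts are locally constant.* The matrix Bernstein inequality (Tropp, 2012) bounds the operator norm of a sum of independent, centered, symmetric $n\times n$ matrices, each of norm at most $1$, by $O_P(\sqrt{\nu\log n}+\log n)$. Here $\nu$ is the norm of the sum of their expected squares. Conditionally on $X$, it gives
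$$\|A-\mathbb E[A\mid X]\|_{\mathrm{op}}=O_P(\sqrt{N\log n})=o_P(N).$$
Apply this to the indicators of each part and its complement. Every $V$ under consideration then cuts only $o_P(nN)$ true edges, uniformly in $V$. This proves claim 1.

Fix an integer $M$. Two nodes within distance $M\varepsilon$ are joined by at least $(cN)^{2M-1}$ walks of length $2M$ in the true graph with self-loops. To see this, choose the intermediate nodes in caps of radius $\varepsilon/4$ spaced evenly along a geodesic. If the two nodes lie in different parts, each such walk uses a cut edge. Each edge lies on at most $C_MN^{2M-1}$ walks of this length. So only $o_P(nN)$ pairs within distance $M\varepsilon$ lie in different parts.

Let $p_M$ be the measure of a cap of radius $M\varepsilon$. Define the symmetric matrix $Q$ by $Q_{ij}=\mathbf 1\{\operatorname{dist}(x_i,x_j)\le M\varepsilon\}/(np_M)$. Its row sums are $1+o_P(1)$, uniformly. The preceding count therefore gives $\|Q\mathbf 1_P-\mathbf 1_P\|=o_P(1)$, uniformly in $V$ and $P$.

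*Step 4: Averaging.* Let $\phi_i$ be either $e^{\mathrm it\sqrt N\hat y_i}-e^{-t^2\tau_n^2/2}$ or $\sqrt N\hat y_i$. Then $\|\phi\|=O_P(1)$, and
$$|\langle\mathbf 1_P,\phi\rangle|\le\|Q\phi\|+\|Q\mathbf 1_P-\mathbf 1_P\|\,\|\phi\|.$$

Expand $\mathbb E|(Q\phi)_i|^2$ as a sum over pairs $j,l$. Repeated indices contribute $o(1)$. Among pairs of points in the cap around $x_i$, a fraction $O(M^{-(g-1)/2})$ are within distance $\sqrt M\varepsilon$ of each other. For the remaining pairs, Step 2 shows that the conditional mean of $\phi_j\bar\phi_l$ vanishes in the double limit. Hence
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb E\|Q\phi\|^2=0.$$
Since $Q\phi$ does not depend on $V$, claim 2 follows. ∎

### Proof of Lemma 10 (Second-order expansion)

Let $V$ attain $\Phi(Z')$. Put $\delta_i=z_i'-v_i$ and $\rho_i=\delta_i\cdot v_i/s$. Then $\|\delta\|^2+\operatorname{cut}(V)+\operatorname{imb}(V)\le C_{R'}\Phi(Z')$. We write $\approx$ for equality up to $o_P(1)(1/N+\Phi(Z'))$. We use the bounds
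$$\|y\|_\infty+\|\xi\|_\infty=o_P(1),\qquad\|y\|=O_P(N^{-1/2}),\qquad\mu:=\max_P|\langle\mathbf 1_P,y\rangle|=o_P(N^{-1/2}).$$
The last of these is Lemma 9(2).

For a smooth function $f$, put $G(t)=tf'(t)$. Let $t=z_i'\cdot z_j'$, $t_0=v_i\cdot v_j$ and $Y=y_i+y_j$. Taylor's formula gives
$$f(e^Yt)-f(t)=YG(t_0)+YG'(t_0)\big(\delta_i\cdot v_j+v_i\cdot\delta_j+t_0Y/2\big)+O\big(|Y|(Y^2+|\delta_i|^2+|\delta_j|^2)\big).$$
The average of the remainder is $\approx0$ under both $\operatorname{av}_+$ and $\operatorname{av}$.

*Edges.* Here $f(t)=\operatorname{sp}(-t)$, so $G(s)=-\theta$ and $sG'(s)=b_1$. Treating the cut edges as if $v_i=v_j$ costs $O(\|y\|_\infty\operatorname{cut}(V))\approx0$. The change in the first term of $L$ is therefore
$$\approx\operatorname{av}_+\big[-\theta Y+b_1Y(\rho_i+\rho_j+Y/2)\big]\approx-2\theta\langle y,\mathbf 1+\xi\rangle+b_1\langle(I+K)y,\,2\rho+y\rangle.\tag{9}$$
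In the second step we replaced $D/\Delta$ by $I$, at a cost $O(\|\xi\|_\infty(\|y\|^2+\|\delta\|^2))$.

*All pairs.* Here $f=\operatorname{sp}$ and $G(t)=t\sigma(t)$. By symmetry, the change in the second term of $L$ is
$$\approx2\lambda\operatorname{av}y_i\Big[G(t_0)+G'(t_0)\big(\delta_i\cdot v_j+v_i\cdot\delta_j+t_0(y_i+y_j)/2\big)\Big].$$
In the terms that contain $\delta_j$ or $y_j$, the coefficient of $y_i$ depends on $i$ only through its part. Averaging over $i$ first bounds these terms by $C\mu(\|\delta\|+\|y\|)\approx0$.

In the other terms, the average over $j$ depends only on the sizes of the parts. Replacing these sizes by $1/(2d)$ costs at most
$$C\sqrt{\operatorname{imb}(V)}\,\big(\mu+\|y\|(\|\delta\|+\|y\|)\big)\approx0.$$
After this replacement, the vertices orthogonal to $v_i$ cancel in opposite pairs. Since $G(t)+G(-t)=t\tanh(t/2)$, we have
$$\frac\lambda{2d}\big(G(s)+G(-s)\big)=\theta,\qquad\frac{\lambda s}{2d}\big(G'(s)-G'(-s)\big)=\theta+\frac{\lambda\zeta}d .$$
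So the change in the second term of $L$ is
$$\approx2\theta\langle y,\mathbf 1\rangle+(\theta+\lambda\zeta/d)\,\langle y,\,2\rho+y\rangle.\tag{10}$$

*Cancellation.* Add (9) and (10), and use $b_1+\theta+\lambda\zeta/d=b_0$ together with (5). This gives
$$L(Z)-L(Z')\approx-2\theta\langle y,\xi\rangle+\langle(b_0I+b_1K)y,\,2\rho+y\rangle=-\theta\langle y,\xi\rangle+2\theta\langle\xi,\rho\rangle .$$
Finally, $|z_i'|^2=s+2s\rho_i+|\delta_i|^2$ and $\kappa\alpha'(s)=\sigma(-s)$. So (2) gives
$$L(Z')=L^*+S(Z')-2\theta\langle\xi,\rho\rangle+O(\|\xi\|_\infty\|\delta\|^2).$$
Adding the last two displays proves the lemma. ∎

### Proof of Proposition 11 (Any growing width collapses)

The map from the sphere to the cross-polytope that defines $V^\circ$ is even. Given $\delta\in(0,1)$, choose a continuous even map of norm at most $\sqrt s$ that agrees with it outside a set of measure $\delta$.

The functions $x\mapsto|w\cdot x|$ span a uniformly dense subspace of the continuous even functions on the sphere. This is the dual form of the injectivity of the cosine transform on even measures (Schneider, 2014, Section 3.5). Since $|t|=\operatorname{relu}(t)+\operatorname{relu}(-t)$, a relu network $f$ of some fixed width approximates our continuous map uniformly within $\delta$.

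With these weights, the encoder has rows $f(x_i)+o_P(1)$, uniformly in $i$. Its embedding has bounded rows and satisfies $\Phi\le C\delta+o_P(1)$. By Proposition 3 and (1), its loss is at most $L^*+C\delta+o_P(1)$. Since $\delta$ is arbitrary and $h\to\infty$, the optimal loss is at most $L^*+o_P(1)$. The first inequality of Theorem 5 gives the claim. ∎
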